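# Covariance-Adaptive Optimism Need Not Settle: Regret Oscillations in Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-armed bandits, the regret of UCB divided by $\log T$ converges almost surely. We ask whether such a law holds for the covariance-adaptive least-squares index behind `OLS-UCB`, `OLS-UCBV` and `OLS-UCB-C`. It does not. We build fixed i.i.d. instances, with a unique optimal action and an open set of mean vectors, on which the normalized regret oscillates forever with probability arbitrarily close to one. Infinitely often it is as large as the known covariance-dependent bound, up to a constant. Infinitely often it is as small as the same bound with all correlations erased. These levels differ by a factor of order $m$, the maximal size of an action. This is the worst possible order: on every instance, the upper and lower limits differ by a factor of at most $8m$.

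**Keywords.** Bandits; Combinatorial Semi-Bandit; Covariance; Optimism; Strong Law of Large Numbers

## 1 Introduction

The constant in a logarithmic regret bound usually describes individual runs. For UCB and Thompson sampling, the regret divided by $\log T$ converges almost surely (Cowan and Katehakis, 2020; Fan and Glynn, 2022).

In combinatorial semi-bandits, `OLS-UCB` (Degenne and Perchet, 2016) builds its bonus from the covariance of the least-squares estimator. `OLS-UCBV` (Zhou et al., 2024a) and its successor `OLS-UCB-C` (Zhou et al., 2024b) estimate this covariance online. These algorithms are compared through bounds on their asymptotic regret. We ask whether their regret has an asymptotic constant at all.

**Problem formulation.** There are $d$ items and a family $\mathcal A\subseteq\{0,1\}^d$ of $P$ actions, identified with subsets of $[d]$. The largest action has $m$ items. At round $t$, the player picks $A_t\in\mathcal A$, earns $\langle A_t,Y_t\rangle$ and sees $(Y_{t,i})_{i\in A_t}$. Let $\mu=\mathbb E[Y_t]$, let $a^*$ be optimal, and let $\Delta_a=\langle a^*-a,\mu\rangle$. If $x_{t,a}$ counts the plays of $a$ in the first $t$ rounds, the regret is
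$$R_T=\sum_{a\in\mathcal A}x_{T,a}\Delta_a .$$

**Assumptions.** The $Y_t$ are i.i.d., with $\mu\in[-1,1]^d$, $|Y_{t,i}-\mu_i|\le B_i$, and a covariance matrix $\Sigma$ with positive diagonal. Every item belongs to some action, and $a^*$ is unique. With $\sigma^2_{a,i}=\sum_{j\in a}(\Sigma_{i,j})_+$, define
$$\Lambda_{\rm cov}=\sum_{i}\max_{a\ni i,\ \Delta_a>0}\frac{\sigma_{a,i}^2}{\Delta_a},\qquad \Lambda_{\rm var}=\sum_{i}\max_{a\ni i,\ \Delta_a>0}\frac{\Sigma_{i,i}}{\Delta_a},$$
where an empty maximum is zero. The first quantity is the gap-dependent bound of Zhou et al. (2024a,b). The second is its value for uncorrelated items with the same variances.

**Contributions.** Let $f_T$ be the exploration parameter. We determine, up to a universal constant, how far $R_T/f_T^2$ can be from converging. Its upper and lower limits are always within a factor $8m$ (Theorem 3). On an open set of mean vectors, it swings forever between the orders $\Lambda_{\rm var}$ and $\Lambda_{\rm cov}\asymp m\Lambda_{\rm var}$ (Theorem 4). The factor $m$ that separates independent from strongly correlated items is thus gained and lost infinitely often within one run.

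## 2 Least-squares index policies

### 2.1 Estimators and index

Let $n_{t,(i,j)}$ count the rounds up to $t$ in which $i$ and $j$ were both chosen. Write $n_{t,i}=n_{t,(i,i)}$ and $\mathbf D_t=\mathrm{diag}(n_{t,i})$, and let $\hat\mu_t$ be the vector of empirical means. Define
$$\mathbf Z_t=\sum_{s\le t}\mathrm{diag}(A_s)\,\Sigma\,\mathrm{diag}(A_s)+\mathrm{diag}(\Sigma)\mathbf D_t .$$

A *least-squares index policy* observes every item during an initial phase of bounded length. It then plays, with arbitrary tie-breaking,
$$A_{t+1}\in\arg\max_{a\in\mathcal A}U_t(a),\qquad U_t(a)=\langle a,\hat\mu_t\rangle+f_t\,\|\mathbf D_t^{-1}a\|_{\hat{\mathbf Z}_t}.$$
We require two properties.

- **(A1)** The sequence $f_t$ is deterministic and eventually positive and nondecreasing, with $f_{2t}/f_t\to1$ and $f_t^2/\log\log t\to\infty$. In particular $f_t^2=o(t)$.
- **(A2)** For each $\varepsilon>0$ there is a time $t_\varepsilon$, which may depend on $\mathcal A$ and the law of $Y_t-\mu$ but not on $\mu$, with the following property. With probability at least $1-\varepsilon$, for all $t\ge t_\varepsilon$ and all $i,j$ lying in a common action,
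$$0\le(\hat{\mathbf Z}_t-\mathbf Z_t)_{i,j}\le\varepsilon\,(n_{t,(i,j)}+f_t^2).$$

**Proposition 1.** *The following are least-squares index policies:*

1. *`OLS-UCB` with proxy matrix $\Sigma$ and regularization parameter $1$, for which $f_t^2\sim2\log t$;*
2. *`OLS-UCB-C` as published, with any fixed $\delta$, for which $f_t\sim6\log t$;*
3. *`OLS-UCBV` with $T$ replaced by $t$ in its covariance bonus, and any $f_t$ satisfying (A1) and $f_t^2/\log^3t\to\infty$.*

*Proof.* In case 1, $\hat{\mathbf Z}_t=\mathbf Z_t$. In the other cases, $\hat{\mathbf Z}_t$ is obtained by replacing $\Sigma_{i,j}$ by $\hat\chi_{t,(i,j)}+\mathcal B_{t,(i,j)}$ and adding a fixed nonnegative diagonal matrix. Put $n=n_{t,(i,j)}$. The bonus satisfies $n\mathcal B\asymp\sqrt{n\log t}+\log t$ in case 2, and $n\mathcal B\asymp\sqrt n\log t+\log^3t$ in case 3. In both cases $n\mathcal B=o(n+f_t^2)$. It therefore suffices to show that $n|\hat\chi_{t,(i,j)}-\Sigma_{i,j}|=O(\sqrt{n\ell_t})$, where $\ell_t=\log\log(t+15)$.

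By the maximal Azuma–Hoeffding inequality on dyadic ranges, a martingale with bounded increments is $O(\sqrt{k\ell_k})$ at all steps $k$, with any prescribed probability below one. Applied along the observations of an item, this gives
$$|\hat\mu_{t,i}-\mu_i|=O\big(\sqrt{\ell_t/n_{t,i}}\big)\quad\text{for all } t,\tag{1}$$
uniformly in $\mu$.

In case 2, $\hat\chi$ is the empirical mean of $Y_iY_j$ minus $\hat\mu_{t,i}\hat\mu_{t,j}$. The claim follows from the martingale bound and (1), since $n\le n_{t,i},n_{t,j}$.

In case 3, $n\hat\chi$ sums $(Y_{s,i}-\hat\mu_{s-1,i})(Y_{s,j}-\hat\mu_{s-1,j})$ over all joint observations but the first. By (1) and boundedness, the $k$-th term has conditional mean $\Sigma_{i,j}+O(\sqrt{\ell_t/k})$. The martingale bound gives the claim again. ∎

Case 3 differs from the fixed-horizon tuning of Zhou et al. (2024a). There $f_T^2\asymp\log^2T$, while the covariance bonus exceeds $\Sigma$ until the counts reach order $\log^3T$. We make no claim about that tuning.

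### 2.2 Confidence widths

The *width* of an action is
$$w_t(a)=\|\mathbf D_t^{-1}a\|^2_{\mathbf Z_t}=\sum_{i,j\in a}\frac{n_{t,(i,j)}\Sigma_{i,j}}{n_{t,i}\,n_{t,j}}+\sum_{i\in a}\frac{\Sigma_{i,i}}{n_{t,i}} .$$
The double sum is nonnegative, and $n_{t,(i,j)}^2\le n_{t,i}n_{t,j}$. Hence
$$\sum_{i\in a}\frac{\Sigma_{i,i}}{n_{t,i}}\ \le\ w_t(a)\ \le\ 2\Big(\sum_{i\in a}\sqrt{\Sigma_{i,i}/n_{t,i}}\Big)^2.\tag{2}$$

Playing an action can *increase* its width. Take $m$ items with unit variances and correlations $1/2$, each seen $n$ times and no two seen together. The action containing them all has width $2m/n$. After $n$ plays of this action, its width is $m(m+7)/(8n)$. This effect drives our construction.

**Proposition 2.** *For each $\varepsilon\in(0,1/2)$ there is a time $t_0$, not depending on $\mu$, such that with probability at least $1-\varepsilon$,*
$$\big|U_t(a)-\langle a,\mu\rangle-f_t\sqrt{w_t(a)}\big|\le\varepsilon f_t\sqrt{w_t(a)}\qquad\text{for all } t\ge t_0,\ a\in\mathcal A.\tag{3}$$

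*Proof.* Let $\eta\le\varepsilon/2$ and $\underline n=\min_{i\in a}n_{t,i}$. By (1), (2), (A1) and (A2), with probability at least $1-2\eta$, from a deterministic time on,
$$|\langle a,\hat\mu_t-\mu\rangle|\le\eta f_t\sqrt{w_t(a)},\qquad 0\le\|\mathbf D_t^{-1}a\|^2_{\hat{\mathbf Z}_t}-w_t(a)\le\frac{\eta m^2}{\underline n}\Big(1+\frac{f_t^2}{\underline n}\Big).$$
Below, implied constants depend on neither $\eta$ nor $\mu$. For large $t$, some action $b$ is played at least $t/(3P)$ times in the rounds of $(t/2,t]$. At the time $s\ge t/2$ just before its last such play, its items have counts at least $f_t^2$, so $U_s(b)=O(1)$.

Every action $a$ then satisfies $-m+\frac12f_s\sqrt{w_s(a)}\le U_s(a)\le U_s(b)$. By (2) and (A1), $f_t^2/n_{t,i}=O(1)$ for every item. The second error above is therefore $O(\eta/\underline n)=O(\eta\,w_t(a))$. Take $\eta$ small. ∎

### 2.3 Regret bounds

Define
$$Q=\inf\Big\{\sum_{i\notin a^*}\frac{\Sigma_{i,i}}{g_i}\ :\ g_i>0,\ \ \sum_{i\in a\setminus a^*}g_i\le\Delta_a\ \text{ for all } a\in\mathcal A\Big\}.$$

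**Theorem 3.** *On every instance, every least-squares index policy satisfies, almost surely,*
$$\frac Qm\ \le\ \liminf_{T\to\infty}\frac{R_T}{f_T^2}\ \le\ \limsup_{T\to\infty}\frac{R_T}{f_T^2}\ \le\ 8Q .$$

Our main result is that a range of this order can be crossed infinitely often.

**Theorem 4.** *There is a universal constant $c>0$ such that, for infinitely many $m$, there are an action set and a bounded noise law with the following properties.*

*The covariance is positive definite, and the correlation of two distinct items is $0$ or $1/2$. For every least-squares index policy and every $\varepsilon>0$, there is a nonempty open set of mean vectors on which $\Lambda_{\rm cov}\ge c\,m\,\Lambda_{\rm var}$ and, with probability at least $1-\varepsilon$,*
$$\limsup_{T\to\infty}\frac{R_T}{f_T^2}\ge c\,\Lambda_{\rm cov}\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{R_T}{f_T^2}\le\frac{\Lambda_{\rm var}}c .$$

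Section 3 proves Theorem 4.

*Proof of Theorem 3.* By Proposition 2, almost surely $U_t(a)=\langle a,\mu\rangle+(1+o(1))f_t\sqrt{w_t(a)}$. A suboptimal action is thus played only if $\Delta_a\le(1+o(1))f_t\sqrt{w_t(a)}$. By (2), it is played $O(f_T^2)$ times up to $T$. Hence $x_{t,a^*}\sim t$, and $f_t^2/n_{t,i}\to0$ for $i\in a^*$. Fix $\varepsilon>0$.

*Upper bound.* If $a\ne a^*$ is played at a late round $t+1\le T$, then (2) gives
$$2\Delta_a\le\sum_{i\in a\setminus a^*}\frac{\alpha_i}{\sqrt{n_{t,i}}},\qquad \alpha_i^2=8(1+\varepsilon)^2f_T^2\,\Sigma_{i,i}.$$
We use the reverse amortization of Wang and Chen (2017). For any feasible $g$, subtracting its constraint yields $\Delta_a\le\sum_{i\in a\setminus a^*}(\alpha_i/\sqrt{n_{t,i}}-g_i)_+$. Each value of $n_{t,i}$ is charged at most once, and $\sum_{n\ge1}(\alpha/\sqrt n-g)_+\le\alpha^2/g$. So $R_T\le O(1)+\sum_{i\notin a^*}\alpha_i^2/g_i$.

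*Lower bound.* For large $T$, $a^*$ is played at some round $t+1$ with $T/2\le t<T$. Then $f_t\sqrt{w_t(a)}\le(1+\varepsilon)\Delta_a$ for all $a\neq a^*$. By (2) and Cauchy–Schwarz, the choice $g_i=\frac{f_t}{1+\varepsilon}\sqrt{\Sigma_{i,i}/(m\,n_{t,i})}$ is feasible. Therefore
$$R_T\ge\sum_{i\notin a^*}n_{t,i}\,g_i=\frac{f_t^2}{m(1+\varepsilon)^2}\sum_{i\notin a^*}\frac{\Sigma_{i,i}}{g_i}\ge\frac{f_t^2\,Q}{m(1+\varepsilon)^2}.$$
Since $f_t/f_T\to1$, letting $\varepsilon\to0$ concludes. ∎

## 3 A ring of actions

We arrange $L$ layers of actions in a cycle. Each of these actions owns a block of correlated items. Its width stays small as long as other actions observe those items separately and often enough. When that supply runs out, the action is played, its width grows, and it must be played much more.

Each layer supplies all the others except its successor, so exploration moves around the cycle. Its cost falls by a factor $16$ at each step, then jumps back up.

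### 3.1 Instance

**Parameters.** We do not optimize constants. Let $\omega=1440$, $C=2^{20}$ and $K=64C^2$. Let $L$ exceed a large universal constant, and set
$$\Phi=K\,16^{L-1},\qquad N=K^2\Phi,\qquad V=216\,\Phi^4 .$$
For $0\le j<L$, set
$$\phi_j=\Phi4^{-j},\quad\theta_j=\phi_j^2,\quad\beta_j=\phi_j/K,\quad q_j=C2^j,\quad\kappa_j=N/q_j,\quad\nu_j=\theta_j/\kappa_j^2 .$$
Layers and the indices of these parameters are read modulo $L$. We have
$$K\Phi\le\theta_j\le\Phi^2,\qquad\theta_{j-1}\le16\,\theta_j,\qquad\beta_j\ge4^{L-1},\qquad N\nu_j=\beta_j/64 .\tag{4}$$

**Items.** Layer $j$ has *grid items* $(j,r,p)$, with $0\le r<N$ and $0\le p<\kappa_j$. Fixing $r$ gives a *block*, and fixing $p$ gives a *column*. The noise of $(j,r,p)$ is $\sqrt{\nu_j}\,(\zeta_{j,r}+\zeta_{j,r,p})$.

Each action also has one *private item*, which belongs to no other action. A private item of *weight* $v$ has noise $\sqrt{v/2}\,\zeta$. All the $\zeta$'s are independent uniform signs.

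**Actions.**

- The *ring action* $(k,r')$, for $0\le k<L$ and $0\le r'<N$, has private weight $1$. It contains:
  - its own block, which is block $r'$ of layer $k$;
  - no item of layer $k+1$;
  - column $\lfloor r'/q_{k+2}\rfloor$ of layer $k+2$;
  - in each remaining layer $j$, the items $(j,r,p)$ with $Cp\le(r'-r)\bmod N<C(p+1)$.
- Each column of each layer $j$ forms a *background action*, with private weight $\beta_j$.
- Each column of each layer $j\neq0$ also forms a *starter*, with private weight $V$.
- The action $a^*$ is a single private item of weight $1$.

Since $C\kappa_j=N2^{-j}$, we have $N\le m\le4N$. Two distinct items of a block appear together only in the action that owns the block. Besides its owner, a grid item of layer $j$ lies in the following ring actions: none of layer $j-1$, exactly $q_j$ of layer $j-2$, and exactly $C$ of each layer $j-l$ with $3\le l\le L-1$.

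**Means.** Call ring and background actions *regular*. For a small $\Delta>0$, consider all $\mu\in(-1,1)^d$ such that $\langle a^*-a,\mu\rangle$ lies in $(\Delta,1.1\Delta)$ for regular actions and in $(V\Delta,1.1V\Delta)$ for starters. This set is open. It is nonempty because private items allow any small gaps.

We may assume $\varepsilon\le0.1$. From now on we work on the event (3), and the argument is deterministic. The time $t_0$ does not depend on $\Delta$, and we take it large enough that $f_t$ is positive and nondecreasing from $t_0$ on.

### 3.2 Widths and counts

For a ring action $a$ of layer $j$, let $H_{t,a}$ be the harmonic mean of the counts $n_{t,i}$ over its own block. Note that $H_{t,a}\ge x_{t,a}$. The off-diagonal part of its width is $\nu_jx_{t,a}\big((\kappa_j/H_{t,a})^2-\sum_i n_{t,i}^{-2}\big)$, where the sum runs over the block. Thus
$$w_t(a)=\frac{\theta_j\,x_{t,a}}{H_{t,a}^2}+\frac1{x_{t,a}}+\rho_{t,a},\qquad0\le\rho_{t,a}\le\sum_{\text{grid items }i\in a}\frac{4\nu_{\mathrm{layer}(i)}}{n_{t,i}}.\tag{5}$$
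A background action or starter of private weight $v$ has width $v/x_{t,a}+\rho_{t,a}$, with the same bound on $\rho_{t,a}$. Using $n_{t,i}\ge x_{t,a}$ and (4), we get
$$x_{t,a}\,w_t(a)\le2\Phi^2\ \text{ (ring)},\qquad v\le x_{t,a}\,w_t(a)\le2v\ \text{ (background, starter)}.\tag{6}$$

For $t\ge t_0$, define
$$W_t=\max_{a\text{ regular}}w_t(a),\qquad\tau_t=\max_{t_0\le s\le t}1/W_s .$$
We use $\tau_t$ as a clock. Call $t$ a *record* if $W_t=1/\tau_t$. Call the play of a ring action $a$ at round $t+1$ *heavy* if $x_{t,a}>8\tau_t$.

**Lemma 5.** *Let $t\ge t_0$. Then $\tau_{t+1}\le4\tau_t$, and the following hold in each layer $j$.*

1. *Ring actions have $x_{t,a}\ge\tau_t$, and background actions have $x_{t,a}\ge\beta_j\tau_t$.*
2. *An action played at round $t+1$ has $x_{t,a}\le8\theta_j\tau_t$ if it is a ring action, and $x_{t,a}\le4\beta_j\tau_t$ if it is a background action.*
3. *A heavy play at round $t+1$ requires $H_{t,a}^2\le8\theta_jx_{t,a}\tau_t$, and hence $H_{t,a}\le8\theta_j\tau_t$.*

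*Proof.* All terms of a width are nonnegative, and a count at most doubles in one round. So $W_{t+1}\ge W_t/4$. Item 1 follows from the private terms of the widths at the last record. It gives $n_{t,i}\ge\beta_j\tau_t$ for the grid items of layer $j$. By (4) and $m\le4N$, we get $\rho_{t,a}\le1/(4\tau_t)$.

Suppose a regular action $a$ is played. Comparing it with $a^*$ in (3) gives $\Delta\le1.1f_t\sqrt{w_t(a)}$. Comparing it with any regular $b$ gives
$$0.9f_t\sqrt{w_t(b)}\le1.1f_t\sqrt{w_t(a)}+0.1\Delta\le1.21f_t\sqrt{w_t(a)} .$$
Hence $w_t(a)\ge W_t/2\ge1/(2\tau_t)$, and $w_t(a)-\rho_{t,a}\ge1/(4\tau_t)$. Items 2 and 3 follow from the width formulas and $H_{t,a}\ge x_{t,a}$. ∎

Consequently, whenever $\tau_t\ge t_0$,
$$x_{t,a}\le9\theta_j\tau_t\ \text{ (ring)},\qquad x_{t,a}\le5\beta_j\tau_t\ \text{ (background)}.\tag{7}$$
If moreover $s\ge t_0$ and a ring action makes no heavy play in the rounds of $(s,t]$, then
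$$x_{t,a}\le\max\{x_{s,a},\,9\tau_t\}.\tag{8}$$

The next lemma forces an action to be explored once its outside supply is low. Let $\lambda=36^2\omega$.

**Lemma 6.** *Let $t$ be a record and $a$ a ring action of layer $j$. Put $y_i=n_{t,i}-x_{t,a}$ on its own block. If the harmonic mean of the $y_i$ is less than $\phi_j\tau_t$ and $\max y_i\le\lambda\min y_i$, then $x_{t,a}\ge\theta_j\tau_t/4$.*

*Proof.* Drop the indices. At a record,
$$1/\tau\ge\theta x/H^2+1/x\ge2\phi/H,$$
so $H\ge2\phi\tau$. If $x\le\min y_i$, then $H$ would be at most twice the harmonic mean of the $y_i$, a contradiction. Thus $x>\min y_i$, and so $H\le2\lambda x$. The display now gives
$$x\ge\frac{\theta\tau}{4\lambda^2}\ge\lambda\phi\tau\ge\max y_i,$$
because $\phi\ge4\lambda^3$ for large $L$. Hence $H\le2x$, and the display gives $x\ge\theta\tau/4$. ∎

### 3.3 Initial exploration

The starters have large variances, so they dominate early exploration and put the ring in a known state. They also have large gaps, so they later become negligible.

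**Lemma 7.** *If $\Delta$ is small enough, there are $h>0$ and a record $T_0$, with $u_0=\tau_{T_0}$, such that:*

1. *For all large $t$, $f_t^2/(12\Delta^2)\le\tau_t\le3f_t^2/\Delta^2$, and starters have $x_{t,b}\le3f_t^2/(V\Delta^2)$.*
2. *For $t\ge T_0$, starters have $h\le x_{t,b}\le36h+\tau_t$.*
3. *We have $t_0<u_0\le h/(2\Phi^2)$, and ring actions outside layer $0$ have $x_{T_0,a}\le9u_0$.*

*Proof.* Let $t_1$ be the first $t\ge t_0$ with $t\ge f_t^2/(V\Delta)^2$. Put $F=f_{t_1}^2/(V\Delta)^2$ and $h=VF/6$. Both $t_1$ and $h$ tend to infinity as $\Delta\to0$.

*Upper bounds on counts.* After $t_0$, a suboptimal action is played only if $\Delta_a^2\le1.21f_t^2w_t(a)$. By (6), for small $\Delta$ and all $t\ge t_0$, background counts are at most $3\beta_jf_t^2/\Delta^2$ and starter counts are at most $3f_t^2/(V\Delta^2)$. Likewise, there are at most $Mf_t^2/\Delta^2$ suboptimal plays in total, where $M\ge1$ does not depend on $\Delta$. Lemma 5.1 gives $\tau_t\le3f_t^2/\Delta^2$. If $f_t^2\le2f_{t_1}^2$, the bound on starters is at most $36h$.

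*Lower bound on the clock.* Suppose instead that $f_t^2>2f_{t_1}^2$. Given $\gamma\in(0,1)$, (A1) yields $f_t^2/f_{t_1}^2\le(2t/t_1)^\gamma$ once $t_1$ is large. Hence
$$\frac t{f_t^2}\ge2^{1/\gamma-2}\,\frac{t_1}{f_{t_1}^2}\ge\frac{2^{1/\gamma-2}}{(V\Delta)^2}\ge\frac{4M}{\Delta^2},$$
where we choose $\gamma$ small and then $\Delta$ small.

At most $t/4$ plays are thus suboptimal. So $a^*$ is played at a round $s+1\le t$ with $s\ge t/2$ and $x_{s,a^*}\ge t/4\ge f_t^2/\Delta^2$. Its index then exceeds its mean by at most $1.1\Delta$, which forces $0.9f_s\sqrt{W_s}\le2.2\Delta$. Therefore
$$\tau_t\ge\frac{f_s^2}{6\Delta^2}\ge\frac{f_t^2}{12\Delta^2},$$
and starter counts are at most $36\tau_t/V\le\tau_t$. This proves item 1 and the upper bound in item 2.

*Lower bound on starters.* Let $\tau_t>t_0$, and take any ring action $a$. By Lemma 5.1, its last play up to time $t$ is at a round $s+1$ with $s\ge t_0$ and $x_{s,a}\ge\tau_t/2$. For a starter $b$, the inequality $U_s(b)\le U_s(a)$ and (6) give
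$$0.9\sqrt{V/x_{s,b}}\le1.1\sqrt{4\Phi^2/\tau_t}+1.1\,V\Delta/f_s .$$
If $s<t_1$, then $(V\Delta/f_s)^2\le1/s\le2/\tau_t$. Otherwise $(V\Delta/f_s)^2\le1/F$. It follows that
$$x_{t,b}\ge\frac V6\min\Big\{\frac{\tau_t}{4\Phi^2},F\Big\}=\min\{9\Phi^2\tau_t,\,h\}.\tag{9}$$

*The starting state.* Take $\Delta$ so small that $h/(9\Phi^2)>\Phi^2t_0$. Let $T_0$ be the first time with $\tau_t\ge h/(9\Phi^2)$. Since $\tau_{t_0}\le t_0$, we have $T_0>t_0$ and $u_0\le4h/(9\Phi^2)$. Then (9) completes item 2.

Suppose a ring action outside layer $0$ is played at round $t+1$, with $t_0\le t<T_0$. If $\tau_t\le t_0$, then $x_{t,a}\le8\Phi^2t_0\le8u_0$. Otherwise (9) gives $H_{t,a}\ge9\Phi^2\tau_t$, so the play is not heavy, and again $x_{t,a}\le8u_0$. This proves item 3. ∎

### 3.4 Rotation

We define stages recursively. Stage $k$ concerns layer $k \bmod L$ and uses *loads* $z_p^k$, indexed by the columns $p$ of that layer.

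Set $z_p^0=0$ and $z_p^1=h$. For $k\ge2$, let $z_p^k$ be the sum of $x_{T_{k-1},a}$ over the $q_k$ ring actions of layer $k-2$ that contain column $p$ of layer $k$. For $k\ge1$, let $\bar z^k$ be the harmonic mean of the loads, and set
$$S_k=\min\Big\{t:\tau_t\ge\frac{\bar z^k}{9\phi_k}\Big\},\qquad T_k=\min\Big\{t:\tau_t\ge\frac{40\,\bar z^k}{\phi_k}\Big\},\qquad u_k=\tau_{T_k}.$$
These times are records, and they are finite by Lemma 7.1. Finally, put $X_n=\theta_nu_{n+1}$ for $n\ge0$, and $X_n=0$ for $n<0$.

**Proposition 8.** *For every $k\ge0$:*

- **(P1)** *$T_k<S_{k+1}\le T_{k+1}$ and $Ku_k\le u_{k+1}\le\omega\,\tau_{S_{k+1}}$.*
- **(P2)** *For $T_k\le t<T_{k+1}$, a heavy play at round $t+1$ comes either from layer $k$, or from layer $k+1$ with $t\ge S_{k+1}$.*
- **(P3)** *For $T_k\le t\le T_{k+1}$, all ring actions of layer $k$ have $x_{t,a}\ge\theta_k\tau_t/(4\omega)$.*

*Proof.* Assume the statement for all earlier stages.

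*Step 1: the loads.* For $2\le n\le k+1$, (P3) at stage $n-2$ and (7) give
$$9X_{n-2}\le\frac{q_nX_{n-2}}{4\omega}\le z_p^n\le9q_nX_{n-2}.\tag{10}$$
In particular, the loads of one stage are within a factor $36\omega$ of each other.

For $k\ge1$, (10) and (4) give $\bar z^{k+1}/(9\phi_{k+1})\ge\theta_{k-1}u_k/\Phi\ge Ku_k$. For $k=0$, Lemma 7.3 gives $h/(9\phi_1)\ge Ku_0$. Also, $u_{k+1}\le160\,\bar z^{k+1}/\phi_{k+1}$ by Lemma 5. This proves (P1). With (4), it implies
$$X_{n-1}\le(16/K)\,X_n\qquad(n\le k).\tag{11}$$

*Step 2: old counts.* We now use induction on $t\in[T_k,T_{k+1}]$. Suppose (P2) holds for all rounds up to $t$. We prove (P3) at time $t$ and, if $t<T_{k+1}$, (P2) for round $t+1$.

Let $1\le l\le L-2$, or let $l=L-1$ and $t\le S_{k+1}$. If $l\le k$, layer $k-l$ has made no heavy play since $T_{k-l+1}$. If $l>k$, it is not layer $0$ and has made none since $T_0$. By (7), (8) and Lemma 7.3, its ring actions satisfy
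$$x_{t,a}\le9\max\{X_{k-l},\,\tau_t\}.\tag{12}$$

*Step 3: layer $k$ is explored.* Suppose first that $t\le S_{k+1}$. Consider an item $i$ in column $p$ of layer $k$, and let $y_i$ be its count minus the count of its owner. We claim that
$$z_p^k+\beta_k\tau_t\ \le\ y_i\ \le\ 36z_p^k+6\beta_k\tau_t .\tag{13}$$
The lower bound comes from the actions defining the load and from the background action.

For the upper bound, use (7) for the background action, Lemma 7.2 for the starter, (8) for layer $k-2$ when $k\ge2$, and (12) for the remaining ring actions. The terms proportional to $\tau_t$ have total coefficient at most $5\beta_k+1+9(q_k+CL)$. This is at most $6\beta_k$ for large $L$, since $q_k\le C2^{L-1}$ and $\beta_k\ge4^{L-1}$.

The other terms sum to $0$ if $k=0$, and to $36h$ if $k=1$. If $k\ge2$, they sum to at most
$$z_p^k+9C\sum_{l\ge3}X_{k-l}+36h\le3z_p^k .$$
Here we used (10), (11) and $X_{k-2}\ge X_0=\Phi^2u_1\ge40\Phi h$. This proves (13).

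By (13), $\max y_i\le\lambda\min y_i$ on each block. We next check that the harmonic mean of the $y_i$ is less than $\phi_k\tau_t$. For $k=0$, this follows from $y_i\le6\beta_0\tau_t$. For $k\ge1$, put $\xi=\phi_k\tau_t/(40\bar z^k)\ge1$. Then
$$\xi z_p^k\ge\frac{\phi_k\tau_t}{40\cdot36\,\omega}\ge6\beta_k\tau_t .$$
So $y_i\le37\xi z_p^k$, and the harmonic mean is at most $\frac{37}{40}\phi_k\tau_t$.

Now let $t\le T_{k+1}$ be arbitrary, and let $t'$ be the last record in $[T_k,\min\{t,S_{k+1}\}]$. The argument above applies at $t'$, so Lemma 6 gives $x_{t,a}\ge\theta_k\tau_{t'}/4$. By (P1), $\tau_{t'}\ge\tau_t/\omega$. This proves (P3).

*Step 4: layer $k+1$ waits.* Let $t<S_{k+1}$, and let $a$ be a ring action of layer $k+1$. By (P1), for large $L$,
$$X_{k+1-L}\le\Phi^2K^{-(L-2)}u_k\le\tau_t .$$
So (12) gives $x_{t,a}\le9\tau_t$. On the other hand, $H_{t,a}\ge\bar z^{k+1}>9\phi_{k+1}\tau_t$. Hence $H_{t,a}^2>9\theta_{k+1}x_{t,a}\tau_t$, and Lemma 5.3 excludes a heavy play.

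*Step 5: the other layers are suppressed.* Let $a$ be a ring action of layer $k-l$, with $1\le l\le L-2$. Each item of its own block lies in at least $C$ ring actions of layer $k$. By (P3),
$$H_{t,a}\ge\frac{C\,\theta_k\tau_t}{4\omega}\ge136\,\theta_k\tau_t .$$
By (4) and (11), $\theta_{k-l}X_{k-l}\le16\theta_kX_{k-1}\le256\,\theta_k^2\tau_t$. Also $\theta_{k-l}\le\Phi^2\le\theta_k^2$. So (12) yields
$$8\theta_{k-l}\,x_{t,a}\,\tau_t\le72\cdot256\,\theta_k^2\tau_t^2<(136\,\theta_k\tau_t)^2 .$$
Lemma 5.3 excludes a heavy play. Steps 4 and 5 give (P2) for round $t+1$, which closes both inductions. ∎

### 3.5 Proof of Theorem 4

By (P1), $T_k\to\infty$. Let $k$ be large and write $T=T_k$.

If $k\equiv0\pmod L$, apply (P3) to the $N$ ring actions of layer $0$. With Lemma 7.1,
$$R_T\ge\Delta\,N\,\frac{\Phi^2u_k}{4\omega}\ge\frac{N\Phi^2}{48\,\omega\,\Delta}\,f_T^2 .\tag{14}$$

If $k\equiv L-1\pmod L$, then $\theta_k=K\Phi$ and $X_{k-1}=16K\Phi u_k$. By (7), (11) and (12), the number of regular plays up to $T$ is at most
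$$9N\big(K\Phi u_k+2X_{k-1}+Lu_k\big)+5u_k\sum_j\kappa_j\beta_j\le300\,KN\Phi\,u_k .$$
There are at most $N$ starters, and each contributes at most $3.3f_T^2/\Delta$ to the regret. Lemma 7.1 therefore gives
$$R_T\le\frac{1000\,KN\Phi}{\Delta}\,f_T^2 .\tag{15}$$

It remains to identify the two levels. Below, all implied constants are universal. For a grid item of layer $j$, the largest $\sigma^2_{a,i}$ is $(\kappa_j+1)\nu_j$, attained by its owner, and $\Sigma_{i,i}=2\nu_j$. We have
$$\sum_jN\kappa_j(\kappa_j+1)\nu_j\asymp N\sum_j\theta_j\asymp N\Phi^2,\qquad\sum_j2N\kappa_j\nu_j=2C\Phi^2\sum_j8^{-j}\asymp N\Phi .$$
Private items add $O(N\Phi/\Delta)$ to both $\Lambda_{\rm cov}$ and $\Lambda_{\rm var}$. Hence $\Lambda_{\rm cov}\asymp N\Phi^2/\Delta$ and $\Lambda_{\rm var}\asymp N\Phi/\Delta$. Since $\Phi\asymp m$, (14) and (15) prove the theorem. ∎

Splitting private items into independent pieces changes no width. All actions can thus be given exactly $m$ items, as in Degenne and Perchet (2016).

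## 4 Comparisons

Table 1 compares our results with the known strong laws.

| Policy | Instances | $\limsup/\liminf$ of the normalized regret |
|---|---|---|
| UCB, Thompson sampling (Fan and Glynn, 2022) | Gaussian multi-armed bandits | $1$, almost surely |
| Least-squares index (Theorem 3) | all semi-bandits with $Q>0$ | at most $8m$, almost surely |
| Least-squares index (Theorem 4) | an open set of means | $\Omega(m)$, with probability $1-\varepsilon$ |

*Table 1: Long-run fluctuation of the regret on a fixed instance with a unique optimal action.*

Degenne and Perchet (2016) and Zhou et al. (2024a,b) bound the expected regret of this index from above. Lattimore and Szepesvári (2017) and Wagenmaker et al. (2021) show that optimism can be far from the best asymptotic constant. Theorem 4 shows that a run of an optimistic algorithm may have no such constant.

Kalvit and Zeevi (2021) prove that the sampling rates of UCB are asymptotically deterministic. Liu et al. (2026) prove that LinUCB approaches D-optimal designs when gaps are small. Praharaj and Khamaru (2025) exhibit unstable allocations between tied arms, where the regret is unaffected. Boone (2023) finds bursts of suboptimal plays in UCB, which vanish after normalization. Here the gaps are fixed, and the leading term itself oscillates.

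The construction relies on off-diagonal covariances. For diagonal $\Sigma$, the widths are the partial derivatives of the concave function $2\sum_i\Sigma_{i,i}\log n_{t,i}$ with respect to the action counts. Actions then influence each other symmetrically, and no play increases a width. Correlations break both properties. That cyclic, asymmetric inhibition can produce oscillations is a classical idea, found in fictitious play (Shapley, 1964), competing species (May and Leonard, 1975) and reflection problems (Bernard and El Kharroubi, 1991).

Two limitations should be noted. The constants are very large, and the oscillation takes place on the scale of $\log f_T$, so the result is asymptotic. Theorem 4 also concerns individual runs. Different runs may drift out of phase, and we do not know whether $\mathbb E[R_T]/f_T^2$ converges on these instances.
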